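# On Identifying the Best Option at the Cost of a One-Shot Cover under Combinatorially Structured Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to identify the best of $K$ options with error probability $\delta$ when each measurement, or probe, returns noisy rewards for a known subset of the options. Wu, György and Szepesvári (2015) showed that $\Omega(L\log(1/\delta))$ probes are needed, where $L$ is the cost of a one-shot fractional cover of the inverse squared gaps. Their upper bound involves a sequential cover instead, and they asked whether the difference is real. We show that the sequential cover can be larger by a factor $\Theta(\log K)$, and that this factor can be avoided. For every probe structure, our algorithm uses $O(L\log(K/\delta)+\Delta^{-2}\log\log(16/\Delta))$ probes, both in expectation and with probability $1-\delta$, where $\Delta$ is the smallest gap. Each term is necessary in the worst case. When probes contain at most $d$ options, the overhead $\log K$ can be replaced by $O(\log(2d)\log\log(16K))$. The algorithm learns a one-shot cover by a weighted form of median elimination, and needs only an oracle that returns a probe of maximum weight.

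## 1. Introduction

Suppose that an operator wants to find the most congested link of a network. She can send test packets along a fixed collection of routes, and each packet comes back with a noisy reading for every link it crossed. Here the links are the options and the routes are the *probes*. An idle link can be dismissed after a few readings, while a close contender needs many. If the operator knew how many readings each link needed, she could plan all routes at once, so that one packet serves easy and hard links together. She does not know these numbers, and we ask how much this costs her.

Wu et al. (2015) introduced this problem. Their lower bound is of order $L\log(1/\delta)$, where $L$ is the cost of the plan made with full knowledge, a *one-shot* fractional cover. Their main upper bound, for the successive elimination algorithm SEWP, is a *sequential* cover: the surviving options are covered anew at each level of accuracy, with a further factor of at least $\log(K/\delta)$. They left open whether the two fractional covers differ, and whether the gap between their bounds can be closed.

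Later work has dealt with limiting regimes and special structures. As $\delta\to0$ in a fixed environment, the lower bound is attained by tracking and game-based methods (Garivier & Kaufmann, 2016; Degenne et al., 2019). These were extended to subset observations by Jourdan et al. (2021) and to feedback graphs by Russo et al. (2025). Such asymptotic optimality does not bound the cost in terms of $L$ at a given $\delta$. The verification framework of Karnin (2016) keeps the cost of a constant-confidence search as an additive term. The semi-bandit bound of Wagenmaker et al. (2021) is multiplied by the number of elimination phases. Chen et al. (2024) found the worst-case PAC complexity for disjoint probes.

For singleton probes, the *bandit* case, the bounds of Even-Dar et al. (2002) were sharpened by Karnin et al. (2013), Jamieson et al. (2014), Chen & Li (2015) and Chen et al. (2017). This line ended in the proof of the gap-entropy conjecture (Aronow et al., 2026; Yao et al., 2026). In the bandit case the two covers coincide, so the question studied here does not arise.

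In this paper we give an algorithm for arbitrary probes whose cost is

$$O\big(L(\log(1/\delta)+\Gamma)+\Delta^{-2}\log\log(16/\Delta)\big),$$

where $\Gamma=O(\min\{\log K,\ \log(2d)\log\log(16K)\})$ and $d$ is the largest probe size (Theorem 3 in Section 3). Up to a universal constant, this is never worse than the bounds of Wu et al. (2015) for either of their two best-arm algorithms. To our knowledge, it is the first bound that matches their lower bound for every probe structure as soon as $\delta\le\min\{1/10,\,1/K,\,1/\log(16/\Delta)\}$. In Section 4 we show that the worst ratio between the two covers is $\Theta(\log K)$. On the instances that attain it, at constant confidence, SEWP can need $\Omega(L\log^2K)$ probes while our algorithm needs $O(L(\log\log K)^2)$.

All proofs are in the appendix.

## 2. Preliminaries

This section recalls the model of Wu et al. (2015) and collects the facts about covers that we use.

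### 2.1. Notation

We write $\mathbb N=\{0,1,\dots\}$, $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For $w\in\mathbb R^K$ and $J\subset[K]$, let $w(J)=\sum_{i\in J}w_i$, and let $\mathbf 1_J$ be the indicator vector of $J$. Logarithms without a base are natural. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

### 2.2. Problem Formulation

There are $K\ge2$ options, called arms, and a known family $\mathcal P\subset2^{[K]}$ of probes whose union is $[K]$. Let $d=\max_{p\in\mathcal P}|p|$. Using probe $p$ reveals one reward of every arm in $p$. Rewards are independent across arms and time. Those of arm $i$ are identically distributed with mean $\mu_i$, and are sub-Gaussian with parameter $\sigma^2=1/4$. Hence the mean $\bar X$ of $n$ of them satisfies

$$\Pr(\bar X-\mu_i\ge x)\le e^{-2nx^2},\qquad \Pr(\bar X-\mu_i\le -x)\le e^{-2nx^2}\qquad(x\ge0).\tag{1}$$

In the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. The gaps $\Delta_i=\mu_1-\mu_i$, $i\ge2$, are assumed to be at most $1$. We set $\Delta_1=\Delta=\Delta_2$.

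An algorithm is *admissible* if, given $\delta$, it stops and returns arm 1 with probability at least $1-\delta$ in every such environment. The number of probes it uses is denoted by $N$.

### 2.3. Set Multi-Cover Problems

The *one-shot cover* of a demand vector $a\in[0,\infty)^K$ is

$$\mathcal C(a)=\min\Big\{\sum_p s_p:\ s\in[0,\infty)^{\mathcal P},\ \sum_{p\ni i}s_p\ge a_i\text{ for all }i\Big\}.$$

The function $\mathcal C$ is monotone, positively homogeneous and subadditive. By weak duality, if $w\ge0$ and $w(p)\le c$ for every probe, then

$$\sum_iw_ia_i\le c\,\mathcal C(a).\tag{2}$$

In particular, $\max_ia_i\le\mathcal C(a)$ and $\sum_ia_i\le d\,\mathcal C(a)$. Define

$$L=\mathcal C\big((\Delta_i^{-2})_{i\in[K]}\big),\qquad L_0=\mathcal C(\mathbf 1_{[K]}),\qquad \rho=L_0\Delta^{-2}/L .$$

We have $\max\{L_0,\Delta^{-2}\}\le L\le L_0\Delta^{-2}$ and $1\le L_0\le K$, so $1\le\rho\le K$.

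Let $G$ be the greedy cover of $[K]$, built by repeatedly adding a probe with the most uncovered arms. Lovász (1975) proved that $|G|\le(1+\log d)L_0$. We put

$$\ell=\lceil\log_2(4d)\rceil,\qquad g=\max\{|G|,\ell\},\qquad\text{so that}\quad L_0\le g\le\min\{\ell L_0,\,2K\}.\tag{3}$$

## 3. Finding the Best Arm

We build the algorithm in three layers. The first learns a cover within a given budget, the second uses this cover to identify the best arm, and the third searches for the budget.

The first two layers take an integer $k\ge1$ and an error probability $\eta\in(0,1/100]$. For $r\in\mathbb N$ they use

$$T=2^kg,\qquad h=3+\frac{2\log(1/\eta)}{\ell},\qquad h_r=\Big\lceil h+\log\Big(1+\frac{|r-k/2|}{\ell}\Big)\Big\rceil,\qquad n_r=4^rh_r .$$

The following quantities appear only in the analysis. Let $r_i$ be the least $r\in\mathbb N$ with $2^{-r}<\Delta_i/4$, and call $\nu_i=\ell n_{r_i}$ the *demand* of arm $i$. We say that the budget $T$ is *adequate* if

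$$T\ge500L\big(\Gamma_0+\log(1/\eta)\big),\qquad\text{where}\quad\Gamma_0=\ell\log\Big(e+\frac{\log\rho}{\ell}\Big).\tag{4}$$

Note that $\ell\le\Gamma_0\le\ell+\log\rho$.

### 3.1. Weighted Median Elimination with Probes

Median elimination (Even-Dar et al., 2002) repeatedly discards the worse half of the arms. Algorithm 1 instead halves the *weights* of the arms that look worse and doubles the others. The weights serve as dual variables, as in multiplicative-weights methods for covering programs (Plotkin et al., 1995). Online learning has also been used to solve the lower-bound program by Degenne et al. (2019) and Jourdan et al. (2021). Here only $O(\log(2d))$ rounds are needed, and different arms are examined at different accuracies within one round.

In each round, the new observations of arm $i$ are cut into consecutive *blocks* of lengths $n_0,n_1,\dots$. When block $r$ is complete, it gives the upper estimate

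$$U_i(r)=(\text{mean of block }r)+2\cdot2^{-r}.$$

If all blocks counted in all rounds, an arm would have too many chances to look bad by accident. Each arm therefore carries a *pointer* $\sigma_i:\mathbb R\to\mathbb N$ from round to round. When the arm is compared with a threshold $\theta$, the blocks before $\sigma_i(\theta)$ are ignored. At any time in a round, let

$$\tau_i(\theta)=\min\{r\ge\sigma_i(\theta):\ \text{block }r\text{ is incomplete or }U_i(r)\le\theta\}.$$

Arm $i$ is *cleared at* $\theta$ if block $\tau_i(\theta)$ is complete. Its *index* is

$$u_i=\inf\{\theta:\ i\text{ is cleared at }\theta\},\qquad\inf\varnothing=+\infty.$$

Given weights $w$, the *level* is the largest $x\in\{u_1,\dots,u_K\}$ for which some probe $p$ satisfies

$$w(\{i\in p:u_i\ge x\})>1.\tag{5}$$

If there is no such $x$, the level is $-\infty$.

**Algorithm 1** LearnCover$(k,\eta)$

1. Set $w_i=1/d$ and $\sigma_i\equiv0$ for all $i$.
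2. For $t=1,\dots,16\ell$:
   - Start a new sequence of blocks for every arm.
   - Repeat $B=\lceil24T/\ell\rceil$ times: use a probe that satisfies (5) at the current level, and update the indices. If the level is $-\infty$, use any probe.
   - Let $\theta_t$ be the level now. Halve $w_i$ if $u_i\le\theta_t$, and double it otherwise.
   - Set $\sigma_i(\theta)\leftarrow(\tau_i(\theta)-1)^+$ for all $i$ and $\theta$.
3. Return the list of probes used.

The pointers are step functions with finitely many steps. The level and a probe attaining it can be found by binary search, with $O(\log K)$ calls to an oracle that returns a probe of maximum weight.

**Theorem 1.** *LearnCover uses at most $400T$ probes. Let $N_i$ be the number of them that contain arm $i$. If the budget is adequate, there is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le\eta/4$ such that, for every arm $i$,*

$$\Pr\big(\mathcal E\cap\{72N_i<\nu_i\}\big)\le\frac{\eta}{8d}.$$

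The theorem does not say that all demands are met at once, which would call for a union bound over $K$ arms. It bounds the expected unmet demand on $\mathcal E$ by a fraction $\eta/(8d)$ of the total. This remainder is small enough to be collected one observation at a time. The proof is in Appendix A.1.

### 3.2. Identification within a Given Budget

Algorithm 2 replays the learned cover and runs a bandit algorithm on the stored observations, paying only when a store runs out. As in lil'UCB (Jamieson et al., 2014), the candidate is the arm that absorbs many observations. It is then verified, as in Karnin (2016).

**Algorithm 2** Attempt$(k,\eta)$

1. Run LearnCover$(k,\eta)$ and use the returned list 72 more times. The $72N_i$ new observations of arm $i$ form the beginning of its *stream*. When more elements are needed, obtain each with one *extra* probe containing $i$. Return FAIL as soon as more than $2T$ extra probes would be needed in total.
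2. Set $V_i=+\infty$ for all $i$. To *refine* arm $i$ for the $(r+1)$-st time means to set $V_i$ to the mean of the first $\ell n_r$ elements of its stream, plus $2^{-r}$.
3. Repeatedly choose an arm with the largest $V_i$ and refine it. Stop, without refining, when the chosen arm would need more than $T$ stream elements. Call this arm $j$.
4. Take $T$ separate observations of $j$, not counted as extra probes. Let $\theta$ be their mean minus $\beta=\sqrt{\log(8/\eta)/(2T)}$.
5. Refine each $i\ne j$ for as long as $V_i\ge\theta$. Return $j$.

**Theorem 2.** *Attempt$(k,\eta)$ always uses $O(T)$ probes, and it returns a suboptimal arm with probability at most $\eta$. If the budget is adequate, it returns arm 1 with probability at least $1-\eta$.*

The proof is in Appendix A.2.

### 3.3. One-Shot Covering with Probes

It remains to double the budget until an attempt succeeds. Giving the $k$-th attempt an error probability of order $\delta/k^2$ would cost $L\log\log(16/\Delta)$. To reduce this to $\Delta^{-2}\log\log(16/\Delta)$, we adapt an idea of Chen & Li (2015). Error probability is spent only in the stages that pass a cheap fraction test, and a counter records how many have done so. Let

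$$T_k=2^kg,\qquad f_k=\frac{\delta}{100k^2},\qquad q_k=\lceil50\log(1/f_k)\rceil,\qquad\varepsilon_k=\sqrt{q_k/T_k}.$$

**Algorithm 3** Gate$(k,j)$

1. Reject if $\varepsilon_k>1$.
2. Use each probe of $G$ exactly $2^k$ times, and let $\hat\mu_i$ be the mean of the first $2^k$ resulting observations of arm $i$. Let $A=\{i\ne j:\hat\mu_i\ge\max_{i'}\hat\mu_{i'}-3K\varepsilon_k\}$. Accept if $A=\varnothing$.
3. Let $y$ be the mean of $T_k$ new observations of $j$.
4. Draw $q_k$ arms independently and uniformly from $A$. For each draw take $\lceil\varepsilon_k^{-2}\rceil$ new observations, and call the draw *low* if their mean is at most $y-4\varepsilon_k$.
5. Accept if at least $7q_k/8$ draws are low. Otherwise reject.

**Algorithm 4** OneShotCoveringWithProbes (OSCWP)

1. Set $v=0$.
2. For stages $k=1,2,\dots$:
   - Run Attempt$(k,\delta/100)$. If it returns an arm $j$, run Gate$(k,j)$.
   - If the gate was run and accepted, increase $v$ by one and run Attempt$(k,\delta/(100v^2))$. If this second attempt returns an arm, output that arm and stop.

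Every call uses fresh observations. Our main result is the following.

**Theorem 3.** *Let $\delta\in(0,1/2]$, and define*

$$\Gamma=\ell\log\Big(e+\frac{\log\rho}{\ell}\Big)+\log\log\big(16\min\{K,1/\Delta\}\big),$$

$$\bar N=L\Big(\log\frac1\delta+\Gamma\Big)+\frac1{\Delta^2}\log\log\frac{16}\Delta .$$

*There is a universal constant $C$ such that, for every probe set and every environment, OSCWP returns arm 1 within $C\bar N$ probes with probability at least $1-\delta$. Moreover, $\mathbb E[N]\le C\bar N$. In particular, since $\Gamma=O(\log K)$, both bounds are*

$$O\Big(L\log\frac K\delta+\frac1{\Delta^2}\log\log\frac{16}\Delta\Big).\tag{6}$$

The proof is in Appendix A.3. The bound contains neither a sequential cover nor the approximation ratio of a covering oracle. We compare it with SEWP in Section 4.

For their second algorithm, Wu et al. (2015, Theorem 4) prove a bound of order at least $L_0\Delta^{-2}\log\big(\frac d\delta\log\frac{16}\Delta\big)$. Since $L\Gamma_0\le L(\ell+\log\rho)\le\ell L\rho=\ell L_0\Delta^{-2}$, Theorem 3 implies a bound of this order as well.

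In the bandit case, $\Gamma=O(\log\log(16K))$, which is the worst-case overhead found by Chen & Li (2015). The gap-entropy bounds of Aronow et al. (2026) and Yao et al. (2026) are sharper on individual bandit instances, and we do not improve on them there.

To judge tightness, we collect lower bounds from earlier work.

**Proposition 4** (Known lower bounds). *Consider any admissible algorithm, $\delta\le1/10$, and Gaussian rewards of variance $1/4$.*

*(i) (Wu et al., 2015, Theorem 2.) For every probe set and environment, $\mathbb E[N]\ge\frac L4\log\frac1{6\delta}$.*

*(ii) (After Wu et al., 2015, Theorem 14.) For all $2\le d\le K$, there are a probe set with largest probe size $d$ and an environment with $\Delta^{-2}=16K$ such that $\mathbb E[N]=\Omega(L\log(d/\delta))$.*

*(iii) (Farrell, 1964; see Jamieson et al., 2014.) For two arms, $\limsup_{\Delta\to0}\mathbb E[N]/(\Delta^{-2}\log\log(1/\Delta))>0$.*

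*(iv) (Chen & Li, 2015.) For sufficiently small $\delta$ and large $K$, some bandit instance has $\mathbb E[N]=\Omega(L\log\log K)$, while $\Delta^{-2}\log\log(1/\Delta)$ is of lower order.*

Part (ii) was originally stated for approximate identification under full information, so we repeat its short argument in Appendix A.4.

By (i)–(iii), no term of (6) can be dropped. By (i), OSCWP is optimal up to a universal constant on *every* Gaussian instance and probe set once $\delta\le\min\{1/10,\,1/K,\,1/\log(16/\Delta)\}$.

One can also ask for the smallest function of $K$ and $d$ that may stand in place of $\Gamma$. Theorem 3 shows that it is $O(\ell\log(e+(\log K)/\ell))$. Parts (ii) and (iv) show that it is $\Omega(\log d+\log\log K)$. These orders agree when $d$ is bounded and when $d$ is at least a fixed power of $K$. In between, they differ by a factor $O(\log\log K)$.

## 4. Sequential versus One-Shot Covers

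For demands $a_1\ge\dots\ge a_K\ge a_{K+1}=0$, the *sequential cover* is

$$\mathcal S(a)=\sum_{i=1}^K(a_i-a_{i+1})\,\mathcal C(\mathbf 1_{[i]})=\int_0^\infty\mathcal C(\mathbf 1_{\{i:a_i>x\}})\,dx .$$

Theorem 1 of Wu et al. (2015) bounds the cost of SEWP by $\mathcal S(\hat N)$ times the approximation ratio of its covering oracle, where $\hat N_i=128\Delta_i^{-2}\log\big(\frac{54K}\delta\log\frac4{\Delta_i}\big)$. The next theorem answers their question about the two fractional covers.

**Theorem 5.** *For every probe set and every such $a$,*

$$\mathcal C(a)\le\mathcal S(a)\le(1+\log K)\,\mathcal C(a).$$

*Conversely, for every integer $H\ge2$ there is an instance with $K=(4^{H+1}-1)/3$ and $d=H+1$ on which $\mathcal S((\Delta_i^{-2})_i)\ge\frac34HL$. With noiseless rewards and any oracle, SEWP uses at least $\frac12HL\log(4K/\delta)$ probes on this instance.*

The proof is in Appendix A.5. The first inequality shows that (6) is $O(\mathcal S(\hat N))$ on every instance. The last statement shows that the additional factor $\log K$ is paid by SEWP itself, so a better analysis of that algorithm cannot remove it. On the same instance, $\ell=O(\log\log K)$, and OSCWP uses $O\big(L(\log(1/\delta)+(\log\log K)^2)\big)$ probes, with or without noise.

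## 5. Conclusions

We showed that the one-shot cover governs best-arm identification with probes at finite confidence. Sequential covering can lose a factor $\Theta(\log K)$. Learning the cover through weights avoids this loss and gives a bound that is worst-case optimal in terms of $L$, $K$, $\Delta$ and $\delta$.

Two questions remain. The first is whether the overhead can be reduced to $O(\log d+\log\log K)$ for intermediate probe sizes. The second is what replaces gap entropy for general probes. We also made no attempt to optimize constants, and they would have to be reduced before the algorithm is used in practice.

## References

Aronow, P. M., Kallus, N., and Lopatto, P. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

Chen, H., He, Y., and Zhang, C. On interpolating experts and multi-armed bandits. In *ICML*, 2024.

Chen, L. and Li, J. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

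Chen, L., Li, J., and Qiao, M. Towards instance optimal bounds for best arm identification. In *COLT*, 2017.

Degenne, R., Koolen, W. M., and Ménard, P. Non-asymptotic pure exploration by solving games. In *NeurIPS*, 2019.

Even-Dar, E., Mannor, S., and Mansour, Y. PAC bounds for multi-armed bandit and Markov decision processes. In *COLT*, 2002.

Farrell, R. H. Asymptotic behavior of expected sample size in certain one sided tests. *The Annals of Mathematical Statistics*, 35(1):36–72, 1964.

Garivier, A. and Kaufmann, E. Optimal best arm identification with fixed confidence. In *COLT*, 2016.

Jamieson, K., Malloy, M., Nowak, R., and Bubeck, S. lil'UCB: An optimal exploration algorithm for multi-armed bandits. In *COLT*, 2014.

Jourdan, M., Mutný, M., Kirschner, J., and Krause, A. Efficient pure exploration for combinatorial bandits with semi-bandit feedback. In *ALT*, 2021.

Karnin, Z. Verification based solution for structured MAB problems. In *NIPS*, 2016.

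Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. In *ICML*, 2013.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42, 2016.

Lovász, L. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13(4):383–390, 1975.

Plotkin, S. A., Shmoys, D. B., and Tardos, É. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20(2):257–301, 1995.

Russo, A., Song, Y., and Pacchiano, A. Pure exploration with feedback graphs. In *AISTATS*, 2025.

Wagenmaker, A., Katz-Samuels, J., and Jamieson, K. Experimental design for regret minimization in linear bandits. In *AISTATS*, 2021.

Wu, Y., György, A., and Szepesvári, C. On identifying good options under combinatorially structured feedback in finite noisy environments. In *ICML*, 2015.

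Yao, J., Zhao, J., and Zhou, X. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

## A. Proofs

### A.1. Proof of Theorem 1

We need two deterministic lemmas. Put $m_r=n_0+\dots+n_r$ and $\pi_r=e^{-2h_r}$. By (1), $\pi_r$ bounds the probability that the mean of block $r$ deviates by at least $2^{-r}$ in a given direction.

**Lemma 6.**

*(i) $2n_r\le n_{r+1}\le6n_r$, $\ m_r\le2n_r$, and $m_{r+1}\le8m_r$.*

*(ii) $\pi_r\le e^{-2h}$, $\ \sum_r\pi_r\le4\ell e^{-2h}$, and $e^{-\ell h}\le\eta/(8d)$.*

*(iii) If the budget is adequate, then $\mathcal C(\nu)\le T$.*

*Proof.* (i) The first claim holds because $h_r\ge3$ and $|h_{r+1}-h_r|\le1$. The other two follow from it.

(ii) We have $\pi_r\le e^{-2h}(1+|r-k/2|/\ell)^{-2}$. On each side of $k/2$, the last factor sums to at most $1+\int_0^\infty(1+y/\ell)^{-2}dy=1+\ell$. Also, $e^{-\ell h}=\eta^2e^{-3\ell}$ and $e^{\ell}\ge4d$.

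(iii) Let $y=|r_i-k/2|$. By the minimality of $r_i$, we have $4^{r_i}\le64\Delta_i^{-2}$. Moreover,

$$\nu_i\le4^{r_i}\big(4\ell+2\log(1/\eta)+\ell\log(1+y/\ell)\big).$$

If $r_i\ge k/2$, then (3) and (4) give

$$4^y=\frac{4^{r_i}g}{T}\le\frac{64\Delta^{-2}\ell L_0}{500L\ell}\le\rho,$$

so $\ell\log(1+y/\ell)\le\Gamma_0$. If $r_i<k/2$, then $4^{r_i}\ell\log(1+y/\ell)\le2^ky4^{-y}\le2^k/3$. In both cases,

$$\nu_i\le320\Delta_i^{-2}\big(\Gamma_0+\log(1/\eta)\big)+2^k/3 .$$

Since $2^kL_0\le T$, we obtain $\mathcal C(\nu)\le\frac{320}{500}T+\frac13T\le T$. □

**Lemma 7.** *Throughout LearnCover, the following hold.*

*(i) We have $u_i>-\infty$, and arm $i$ is cleared at $\theta\in\mathbb R$ if and only if $u_i\le\theta$. Within a round, the indices and the level never increase.*

*(ii) $w(p)\le3$ for every probe $p$.*

*(iii) The weight of every arm is halved in at least $7\ell$ rounds.*

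*Proof.* (i) Suppose that $\sigma_i$ is a nonincreasing, right-continuous step function, as it is initially. Then $\tau_i$ is a right-continuous step function. For $\theta'>\theta$, the integer $\tau_i(\theta)$ is at least $\sigma_i(\theta')$ and satisfies the condition in the definition of $\tau_i(\theta')$. Thus $\tau_i$ is nonincreasing. The next pointer inherits these properties.

Arm $i$ is cleared at $\theta$ exactly when $\tau_i(\theta)$ is smaller than the number of its complete blocks. The set of such $\theta$ is therefore closed and upward closed. It is bounded below, because there are finitely many complete blocks. It can only grow as further blocks are completed. Hence the indices never increase, and neither does the level.

(ii) Initially, $w(p)\le1$. At the end of round $t$, let $S=\{i:u_i>\theta_t\}$. Then $w(p\cap S)\le1$, since otherwise the level would be at least $\min_{i\in p\cap S}u_i>\theta_t$. By induction, the new weight of $p$ is $\frac12w(p)+\frac32w(p\cap S)\le3$.

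(iii) An arm whose weight is halved $s$ times ends with weight $2^{16\ell-2s}/d$. This is at most $3$ by (ii), so $16\ell-2s\le\log_2(3d)\le\ell$. □

*Proof of Theorem 1.* The number of probes is $16\ell B\le384T+16\ell\le400T$. Assume now that the budget is adequate, and let

$$\theta^*=\mu_1+\Delta,\qquad\text{so that}\quad\Delta_i\le\theta^*-\mu_i\le2\Delta_i\quad\text{for all }i\in[K].$$

Call round $t$ *bad* if $\theta_t>\theta^*$. Let $\mathcal E$ be the event that fewer than $2\ell$ rounds are bad.

We may imagine that an infinite sequence of blocks is drawn in advance for every round and every arm. Write $w_{t,i}$ and $\sigma_{t,i}$ for $w_i$ and $\sigma_i(\theta^*)$ at the start of round $t$.

*Step 1: a necessary condition for a bad round.* By (2) and Lemmas 6 and 7, in every round

$$\sum_iw_{t,i}m_{r_i}\le\frac2\ell\sum_iw_{t,i}\nu_i\le M,\qquad\text{where }M=6T/\ell.\tag{7}$$

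Let $x_{t,i}=(\sigma_{t,i}-r_i)^+$. Let $J_{t,i}$ be the number of consecutive blocks of arm $i$ in round $t$, starting with block $r_i+x_{t,i}$, for which $U_i(r)>\theta^*$.

For $r\ge r_i$, the inequality $U_i(r)>\theta^*$ requires the block mean to exceed $\mu_i$ by more than $\Delta_i-2\cdot2^{-r}>2^{-r}$. Hence, conditionally on all blocks of earlier rounds,

$$\Pr(J_{t,i}\ge s)\le e^{-2hs},\qquad s\in\mathbb N.\tag{8}$$

Define

$$\Psi_t=\sum_iw_{t,i}m_{r_i}8^{x_{t,i}},\qquad Z_t=\sum_iw_{t,i}m_{r_i}8^{x_{t,i}+J_{t,i}},\qquad Y_t=Z_t/\Psi_t\ge1 .$$

Arm $i$ is cleared at $\theta^*$ once block $r_i+x_{t,i}+J_{t,i}$ is complete. By Lemma 6(i), it therefore receives at most $m_{r_i}8^{x_{t,i}+J_{t,i}}$ observations in round $t$ while $u_i>\theta^*$.

In a bad round the level exceeds $\theta^*$ throughout. So each of the $B$ probes observes arms with $u_i>\theta^*$ of total weight greater than one. Consequently,

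$$\text{round }t\text{ is bad}\quad\Longrightarrow\quad Z_t>B\ge4M.\tag{9}$$

*Step 2: few rounds are bad.* At the end of round $t$ we have $\tau_i(\theta^*)\le r_i+x_{t,i}+J_{t,i}$. Thus $x_{t+1,i}\le(x_{t,i}+J_{t,i}-1)^+$, and

$$8^{x_{t+1,i}}\le1+\tfrac18\,8^{x_{t,i}+J_{t,i}}.$$

Together with (7) and $w_{t+1,i}\le2w_{t,i}$, this gives $\Psi_{t+1}\le M+Z_t/4$. The same holds for $t=0$ if we set $Z_0=0$.

Let $\tilde Z_t=\max\{Z_t,4M\}$, so that $\Psi_t\le\tilde Z_{t-1}/2$. If $Z_t>4M$, then $\tilde Z_t=Y_t\Psi_t\le Y_t\tilde Z_{t-1}/2$. Otherwise, $\tilde Z_t=4M\le Y_t\tilde Z_{t-1}$. Multiply these inequalities over all rounds, and use $\tilde Z_0=4M\le\tilde Z_{16\ell}$. By (9), the number $b$ of bad rounds satisfies

$$2^b\le\prod_{t=1}^{16\ell}Y_t .$$

Now $Y_t$ is a convex combination of the variables $8^{J_{t,i}}$, with coefficients determined by earlier rounds. Since $h\ge3$, Jensen's inequality and (8) give

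$$\mathbb E\big[Y_t^{h/2}\mid\text{blocks of earlier rounds}\big]\le\sum_{s\ge0}\big(8^{h/2}e^{-2h}\big)^s\le\frac1{1-e^{-2.88}}\le e^{1/16}.$$

By Markov's inequality and $\ell\ge2$,

$$\Pr(\mathcal E^c)=\Pr(b\ge2\ell)\le e^\ell\,2^{-\ell h}=(e/8)^\ell\,\eta^{2\log2}\le\eta/4 .$$

*Step 3: few blocks are misleading.* Fix an arm $i$. Call its block $r$ of round $t$ a *test* if the block is completed, $r\ge\sigma_{t,i}$, and no block $r'\in[\sigma_{t,i},r)$ of that round has $U_i(r')\le\theta^*$. A test is *misleading* if its mean is at most $\mu_i-2^{-r}$. Let $F$ be the number of misleading tests, and let $\Pi$ be the sum of $\pi_r$ over all tests.

View the pointer at $\theta^*$ as a walk on $\mathbb N$ that starts at $0$. In round $t$ it moves up in unit steps from $\sigma_{t,i}$ to the final value of $\tau_i(\theta^*)$, and then moves down by at most one. Apart from at most one test per round, every test of a block $r$ corresponds to a step from $r$ to $r+1$. The number of steps from $r$ to $r+1$ is at most one more than the number from $r+1$ to $r$. There are at most $16\ell$ downward steps in total. Thus, on every run,

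$$\Pi\le\sum_r\pi_r+(16\ell+16\ell)e^{-2h}\le36\ell e^{-2h}.$$

The algorithm looks only at the means of complete blocks. Reveal these means in the order of completion, breaking ties by arm label. Whether the next block is a test is known before its mean is revealed, and that mean is independent of everything revealed so far. A test of block $r$ is therefore misleading with conditional probability at most $\pi_r$.

It follows that the running value of $\exp(hF-(e^h-1)\Pi)$ is a supermartingale that starts at one. Since $36e^{-h}\le2$, we obtain

$$\Pr(F\ge2\ell)\le\exp(-2\ell h+2\ell)\le e^{-\ell h}\le\frac{\eta}{8d}.\tag{10}$$

*Step 4: conclusion.* Suppose that $\mathcal E$ holds and $F<2\ell$. By Lemma 7(iii), there are at least $3\ell$ rounds that are not bad, contain no misleading test of arm $i$, and halve $w_i$.

In each such round, $u_i\le\theta_t\le\theta^*$. So block $r=\tau_i(\theta^*)$ is a test, and

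$$\mu_i+2^{-r}<U_i(r)\le\theta^*\le\mu_i+2\Delta_i .$$

Hence $2^{-(r+3)}<\Delta_i/4$, which means $r_i\le r+3$. By Lemma 6(i), $n_r\ge n_{r_i}/216$. Summing over these rounds gives $N_i\ge3\ell n_{r_i}/216=\nu_i/72$. Together with (10), this proves the theorem. □

### A.2. Proof of Theorem 2

*Proof.* The number of probes is at most $73\cdot400T+3T$. We may regard the streams as infinite i.i.d. sequences that are independent of the run of LearnCover.

Let $\mathcal E_1$ be the event that, for every $r$, the mean of the first $\ell n_r$ elements of the stream of arm 1 is at least $\mu_1-2^{-r}$. On this event, $V_1\ge\mu_1$ at all times. By (1) and Lemma 6(ii),

$$\Pr(\mathcal E_1^c)\le\sum_r\pi_r^\ell\le4\ell e^{-2\ell h}\le\eta/4 .$$

Let $\mathcal E_2$ be the event that step 4, if it is reached, yields $\mu_j-2\beta\le\theta\le\mu_j$. By (1), $\Pr(\mathcal E_2^c)\le\eta/4$.

On $\mathcal E_1\cap\mathcal E_2$ we always have $V_1\ge\theta$, so step 5 cannot return an arm $j\ne1$. This proves the error bound.

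Now suppose that the budget is adequate. Since $L\ge\Delta^{-2}$, we have $2\beta\le\Delta/2$. For $i\ne1$, let $r_i^+$ be the first $r\ge r_i$ for which the mean of the first $\ell n_r$ stream elements is at most $\mu_i+\Delta_i/4$. Put $\xi_i=\ell n_{r_i^+}$. After the refinement that uses $\xi_i$ elements,

$$V_i<\mu_i+\Delta_i/2\le\mu_1-\Delta/2.\tag{11}$$

For $s\ge1$, applying (1) at $r=r_i+s-1$ gives

$$\Pr(r_i^+\ge r_i+s)\le\exp(-2\ell h4^{s-1})\le e^{-2\ell hs}.$$

Hence, by Lemma 6,

$$\mathbb E\big[\xi_i\mathbf 1\{\xi_i>\nu_i\}\big]\le\nu_i\sum_{s\ge1}\big(6e^{-2\ell h}\big)^s\le\nu_ie^{-\ell h}\le\frac{\eta\nu_i}{8d}.$$

Define

$$R=\sum_{i\ne1}\big(\xi_i\mathbf 1\{\xi_i>\nu_i\}+\nu_i\mathbf 1\{72N_i<\nu_i\}\big).$$

We have $\sum_i\nu_i\le d\,\mathcal C(\nu)\le dT$. With the event $\mathcal E$ of Theorem 1, this gives $\mathbb E[R\,\mathbf 1_{\mathcal E}]\le\eta T/4$. By Markov's inequality and a union bound, the event $\mathcal E\cap\mathcal E_1\cap\mathcal E_2\cap\{R\le T\}$ has probability at least $1-\eta$. We show that arm 1 is returned on this event.

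For $i\ne1$ we have $\xi_i\le\max\{\nu_i,R\}\le T$. By (11) and $V_1\ge\mu_1$, step 3 never chooses arm $i$ again once it has used $\xi_i$ elements. So step 3 can end only with $j=1$. Then $\theta\ge\mu_1-\Delta/2$, and by (11) step 5 does not take arm $i$ beyond $\xi_i$ elements either.

The number of extra probes needed is thus at most $T$ for arm 1, and at most $\sum_{i\ne1}(\xi_i-72N_i)^+\le R\le T$ for the other arms. The attempt therefore does not fail, and it returns arm 1. □

### A.3. Proof of Theorem 3

Let $\kappa(x)=|\{i:\mu_1-\mu_i\le x\}|$. Call stage $k$ *quiet* if $\kappa(\varepsilon_k)\ge2$ and $\kappa(5K\varepsilon_k)\le2\kappa(\varepsilon_k)$. This property depends only on the instance and on $\delta$.

**Lemma 8.** *Gate$(k,j)$ uses at most $4T_k$ probes. If stage $k$ is quiet, then for every $j$ it accepts with probability at most $3f_k$. If $j=1$ and $7\varepsilon_k\le\Delta$, it accepts with probability at least $1-2f_k$.*

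*Proof.* We drop the index $k$. All claims are immediate if $\varepsilon>1$, so assume that $q\le T$. The cost is then at most $T+T+q\lceil T/q\rceil\le4T$. We use three deviation bounds, each of which fails with probability at most $f$.

(a) We have $|\hat\mu_i-\mu_i|\le K\varepsilon$ for all $i$. By (1) and $g\le2K$, the failure probability is at most $2Ke^{-2K^2q/g}\le2Ke^{-Kq}\le f$.

(b) We have $|y-\mu_j|\le\varepsilon$. The failure probability is at most $2e^{-2q}\le f$.

(c) Given $A$ and $y$, the fraction of low draws does not deviate from its mean by $1/10$ or more in a specified direction. By Hoeffding's inequality, the failure probability is at most $e^{-q/50}\le f$.

Suppose that the stage is quiet and that (a) and (b) hold. Call arm $i$ *near* if $\mu_1-\mu_i\le\varepsilon$. By (a), the set $A$ contains every near arm other than $j$, and it contains only arms with $\mu_1-\mu_i\le5K\varepsilon$. So $A$ is nonempty, and the number of near arms in it is at least

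$$\kappa(\varepsilon)-1\ge\kappa(\varepsilon)/2\ge\kappa(5K\varepsilon)/4\ge|A|/4 .$$

For a near arm, $y-4\varepsilon\le\mu_i-2\varepsilon$, so a draw of that arm is low with probability at most $e^{-8}$. A random draw is thus low with probability at most $3/4+e^{-8}<7/8-1/10$. Now (c) gives the bound for quiet stages.

Suppose instead that $j=1$, $7\varepsilon\le\Delta$ and (b) holds. If $A$ is empty, the gate accepts. Otherwise, $y-4\varepsilon\ge\mu_i+2\varepsilon$ for all $i\in A$. Each draw is then low with probability at least $1-e^{-8}>7/8+1/10$, and (c) applies again. □

*Proof of Theorem 3.* Each value of $v$ is used by at most one second attempt. By Theorem 2, a suboptimal arm is output with probability at most $\sum_{v\ge1}\delta/(100v^2)\le\delta/50$. Stage $k$ costs $O(T_k)$ on every run, and so do stages $1,\dots,k$ together. It remains to bound the stage at which the algorithm stops. Write $W=\min\{K,1/\Delta\}$.

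*Step 1: the first stage that resolves $\Delta$.* Since $q_k\ge264$ and $q_{k+1}\le q_k+71$, we have

$$\varepsilon_{k+1}^2\le\tfrac34\varepsilon_k^2.\tag{12}$$

Let $k_0$ be the first $k$ with $\varepsilon_k<\Delta$. From (12) and $\varepsilon_1^2\le q_1$ we get $k_0=O(\log(2/(\delta\Delta)))$. If $k_0=1$, then $T_{k_0}=2g\le2\ell L$. Otherwise $\varepsilon_{k_0-1}\ge\Delta$, which gives $T_{k_0}\le2q_{k_0}\Delta^{-2}$. In both cases,

$$T_{k_0}=O(\bar N).\tag{13}$$

In the other direction, $T_{k_0}\ge\Delta^{-2}\ge L/K$ and $T_{k_0}\ge L_0\ge L\Delta^2$. Hence

$$L/T_{k_0}\le W^2.\tag{14}$$

*Step 2: the counter stays small.* Let $v_0$ be the number of stages before $k_0$ in which the gate accepts. Every $k<k_0$ has $\kappa(\varepsilon_k)\ge2$.

Choose an integer $s=O(\log K)$ with $(4/3)^{s/2}\ge5K$. If $s<k<k_0$ and stage $k$ is not quiet, then (12) gives

$$\kappa(\varepsilon_{k-s})\ge\kappa(5K\varepsilon_k)>2\kappa(\varepsilon_k).$$

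The sequence $\kappa(\varepsilon_k)$ is nonincreasing and lies in $[1,K]$. So this happens at most $\log_2K$ times in each residue class modulo $s$. By Lemma 8,

$$\mathbb E[v_0]\le s(1+\log_2K)+\sum_k3f_k=O(\log^2K).$$

We also have $v_0<k_0$. Using the first bound when $W=K$ and the second otherwise, we get

$$\log(1+\mathbb E[v_0])=O\big(\log\log(16W)+\log(1/\delta)\big).\tag{15}$$

*Step 3: stages that succeed.* Let $k_1$ be the least $k\ge k_0+14$ such that

$$T_k\ge500L\Big(\Gamma_0+\log\frac{100(v_0+k-k_0+1)^2}{\delta}\Big).\tag{16}$$

This number is determined by the history before stage $k_0$. When $k$ increases by one, the left side of (16) doubles and the right side at most doubles. So (16) holds for all $k\ge k_1$.

In a stage $k\ge k_1$, the counter is at most $v_0+k-k_0+1$, so both attempts have adequate budgets. Also, $\varepsilon_k\le(3/4)^7\Delta\le\Delta/7$ by (12). By Theorem 2 and Lemma 8, such a stage, if it is reached, outputs arm 1 with conditional probability at least $1-\delta/25$.

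We claim that

$$T_{k_1}=O\big(\bar N+L\log(1+v_0)\big).\tag{17}$$

If $k_1=k_0+14$, this follows from (13). Otherwise let $x=T_{k_1-1}/L$, where we may assume that $x\ge2$. By (14), $k_1-k_0\le1+\log_2(xW^2)$. Since (16) fails at $k_1-1$,

$$x=O\big(\Gamma_0+\log(1/\delta)+\log(1+v_0)+\log\log(16W)+\log x\big).$$

The term $\log x$ can be absorbed into the left side, and (17) follows.

*Step 4: the two guarantees.* Given the history before stage $k_0$, stage $k_1+t$ is reached with probability at most $50^{-t}$. Its budget is $2^tT_{k_1}$. Hence $\mathbb E[N]=O(\mathbb E[T_{k_1}])$. This is $O(\bar N)$ by (17), Jensen's inequality and (15).

By Markov's inequality, $1+v_0\le2(1+\mathbb E[v_0])/\delta$ with probability at least $1-\delta/2$. In that case, $T_{k_1}=O(\bar N)$ by (15) and (17). The algorithm continues beyond stage $k_1$ with probability at most $\delta/25$, and it outputs a suboptimal arm with probability at most $\delta/50$. These three failure probabilities sum to less than $\delta$. □

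### A.4. Proof of Proposition 4(ii)

*Proof.* We follow the proof of Theorem 14 of Wu et al. (2015). Let the probes be $[d]$ and the singletons $\{d+1\},\dots,\{K\}$, and put $\varepsilon=1/(4\sqrt K)$.

In environment $D$, arm 1 has mean $\varepsilon$, arms $2,\dots,d$ have mean $0$, and all other arms have mean $-1/2$. Some $j\in\{2,\dots,d\}$ is returned in $D$ with probability at most $\delta/(d-1)$. Let $D'$ be obtained by raising the mean of $j$ to $2\varepsilon$. In $D'$ the best arm is $j$, and we have $\Delta^{-2}=16K$ and $L\le\varepsilon^{-2}+4K=20K$.

We may assume that $\mathbb E_{D'}[N]<\infty$. Lemma 1 of Kaufmann et al. (2016) states that the expected numbers of observations, weighted by the relative entropies between the arms of two environments, sum to at least the binary relative entropy between the two probabilities of any event determined at stopping. Here only arm $j$ differs, with relative entropy $8\varepsilon^2$. For the event that $j$ is returned, this gives

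$$8\varepsilon^2\,\mathbb E_{D'}[N]\ge(1-\delta)\log\frac{d-1}\delta-\log2=\Omega(\log(d/\delta)).$$

Since $\varepsilon^{-2}\ge4L/5$, the claim follows. □

### A.5. Proof of Theorem 5

*Proof.* Subadditivity gives $\mathcal C(a)\le\mathcal S(a)$. For $x>0$ we have $\mathbf 1_{\{i:a_i>x\}}\le a/x$. So the integrand in the definition of $\mathcal S(a)$ is at most $\min\{K,\mathcal C(a)/x\}$. It vanishes for $x\ge\mathcal C(a)$, because $\max_ia_i\le\mathcal C(a)$. Integrating gives $\mathcal S(a)\le(1+\log K)\,\mathcal C(a)$.

For the converse, let the arms be the nodes of a complete 4-ary tree of height $H$, and let the probes be the root-to-leaf paths. The root is the best arm. A node at height $s\in\{0,\dots,H-1\}$ has gap $2^{-s}$, where leaves have height zero.

Using every path once observes each node at height $s$ exactly $4^s$ times, so $L\le4^H$. The leaves alone require $4^H$ probes, so $L=4^H$.

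There are $4^{H-s}$ nodes at height $s$, and no probe contains two of them. The interval $x\in[4^{s-1},4^s)$ therefore contributes at least $\frac344^H$ to the integral that defines $\mathcal S((\Delta_i^{-2})_i)$. Summing over $s=0,\dots,H-1$ gives $\frac34HL$.

Finally, phase $t$ of SEWP uses a $2^t$-fold cover of the active arms. With noiseless rewards, an active suboptimal arm $i$ survives that phase whenever $\Delta_i<2\sqrt{\log(4Kt^2/\delta)/2^{t+1}}$. Put $\Lambda=\log(4K/\delta)\ge2$. All nodes at height $s$ are then active in the last phase $t_s$ with $2^{t_s}\le4^s\Lambda$. That phase costs at least $4^{H-s}2^{t_s}\ge L\Lambda/2$. The phases $t_0,\dots,t_{H-1}$ are distinct, so SEWP uses at least $HL\Lambda/2$ probes. □
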